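\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algpseudocode}
\usepackage[T1]{fontenc}
\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}{Remark}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\allowdisplaybreaks

\title{Joint Training of Robust Fourier Neural Networks:\\ Optimal Denoising and ReLU Saturation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A diagonal ReLU layer placed after a Fourier embedding has been observed to make a network robust to label noise, especially when the layers are trained together. We prove this for plain gradient descent and SGD from a small initialization, with no penalty, projection or layer-wise schedule. The trained network satisfies a frequency-by-frequency oracle inequality like that of ideal thresholding. In this inequality the spectrum of the target is replaced by its Dirichlet convolution with an explicit kernel, which describes the harmonics of the ReLU. Consequently, the network learns sums of $s$ unknown Lipschitz functions of sinusoids at the minimax rate $sn^{-2/3}$, up to a logarithm. It identifies their frequencies from a number of samples linear in $s$ and polylogarithmic in the bandwidth. We also determine the cost of the ReLU. In this training regime the squared error saturates at $n^{-3/4+o(1)}$, even for a trigonometric polynomial with three terms, for which the identity activation gives $n^{-1+o(1)}$.
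\end{abstract}

\section{Introduction}

We consider the recovery, from $n$ noisy samples, of a function
\begin{equation}\label{eq:mixture}
f(\theta)=G_1(a_1\theta)+G_2(a_2\theta)+\dots+G_s(a_s\theta),\qquad \theta\in[-1,1].
\end{equation}
The $2$-periodic waveforms $G_l$ are unknown, and so are the governing frequencies $a_l\in\mathbb N$, which may be far larger than $n$. The main examples are $G_l(\theta)=g_l(\cos\pi\theta)$ and $G_l(\theta)=g_l(\sin\pi\theta)$ with nonlinear link functions $g_l$.

A Fourier embedding \cite{tancik} lets a network fit high frequencies, but it also lets the network fit noise. Jeong and Han \cite{jh} proposed to follow the embedding with a diagonal ReLU layer. In their experiments this network suppresses noise and selects the governing frequencies without knowing their number. It predicts better when its two layers are trained jointly than when they are trained in turn.

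Three difficulties stand in the way of a proof. (1) Joint training is nonconvex, and the weights move far from their initial values. (2) The rectified sinusoids are nearly linearly dependent, so the usual conditions of sparse recovery fail even with infinitely many samples. (3) A rectified sinusoid contains all even harmonics of its frequency. Each active unit therefore creates errors at other frequencies, and the units that correct these errors create new ones.

We resolve these difficulties through the arithmetic structure of the harmonics. Activity spreads from a frequency to its multiples but never to its divisors, and the reason is the inequality $3/\pi<1$. The resulting cascade is summable, and it determines the rate of convergence.

\subsection{Our contributions}

\begin{itemize}
\item We prove an oracle inequality for the jointly trained network (Theorem \ref{thm:main}). It applies to every target with summable Fourier coefficients once the embedding is wide enough, and the width enters only through its logarithm. It covers averaged one-pass SGD and averaged full-batch gradient descent. For the latter, we also bound the error of the last iterate (Theorem \ref{thm:last}).

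\item For mixtures \eqref{eq:mixture} with Sobolev smoothness $\nu\in(1/2,3/2)$, SGD attains the minimax rate $sn^{-2\nu/(2\nu+1)}$ up to a logarithm (Theorem \ref{thm:mixture}). This includes all Lipschitz links. The harmonics of different components may overlap, and no parity condition is needed.

\item The governing frequencies can be read off exactly from the weights, with a sample size linear in $s$ up to logarithms (Corollary \ref{cor:freq}).

\item The restriction $\nu<3/2$ reflects a real limit. For an explicit trigonometric polynomial we prove a lower bound of order $n^{-3/4}$ at every iterate in our training regime, and this exponent is attained (Theorem \ref{thm:sat}). With the identity activation, the minimax exponent is attained for every $\nu>1/2$.
\end{itemize}

\subsection{Related work}

Jeong and Han \cite{jh} analyze layer-wise projected SGD with weight decay. They assume that only odd frequencies occur and that the components have disjoint spectra. With an embedding of bandwidth $m$, their risk bound contains a term of order $m^2/\sqrt n$, so it requires $n\gg m^4$ however sparse the target is. They study joint training only numerically.

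Va\v{s}kevi\v{c}ius et al.\ \cite{vkr} and Zhao et al.\ \cite{zyh} obtain optimal sparse recovery by early-stopped diagonal \emph{linear} networks under restricted isometry conditions. Decl\`eves et al.\ \cite{dbf} prove support recovery for the limiting small-initialization path under Gaussian design, with a sample size quadratic in the sparsity. Ding et al.\ \cite{ding} treat one-pass SGD with independent Gaussian coordinates, and Warmuth et al.\ \cite{wkja} separate diagonal from fully connected input layers on orthogonal designs. These design conditions all fail for rectified sinusoids (Remark \ref{rem:re}).

The closest nonparametric result is due to Li and Lin \cite{ll}. They prove a near-oracle bound for gradient flow on a diagonal parameterization of a bounded orthonormal basis, for sufficiently large $n$. Their model corresponds to the identity activation, for which there are no harmonics. Our benchmark is the ideal risk of Donoho and Johnstone \cite{dj}, which explicit thresholding is known to attain. The new point is what the ReLU network attains without any such step.

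Several of our tools are borrowed. The multiplicative form of the updates is standard \cite{vkr,wood}. The accumulated residual serves as a dual variable in \cite{osher,pf}, and the bound $3/\pi<1$ plays the role of the irrepresentable condition in \cite{osher}. Dirichlet convolution is the classical tool for systems of dilated functions \cite{hls}.

\subsection{Notation}
Let $\ip{g,g'}=\E[g(\theta)g'(\theta)]$ for $\theta$ uniform on $[-1,1]$, with norm $\|\cdot\|$. The empirical versions are $\ip{\cdot,\cdot}_n$ and $\|\cdot\|_n$. Put $x_0=1$, $x_{2j-1}=\cos\pi j\theta$, $x_{2j}=\sin\pi j\theta$ and $x_{-i}=-x_i$ for $i,j\ge1$. The indices of frequency $j$ are $I_j=\{\pm(2j-1),\pm2j\}$. For $g=\sum_{i\ge0}g[i]x_i$, write
\[
A_j(g)=|g[2j-1]|+|g[2j]|,\qquad \|g\|_W=\sum_{i\ge0}|g[i]|.
\]
The Dirichlet convolution of two sequences is $(a*b)_j=\sum_{d\mid j}a_db_{j/d}$. The symbols $\lesssim$ and $\gtrsim$ hide universal constants, unless a subscript shows a dependence. Throughout, $C_0$ is a sufficiently large universal constant.

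\subsection{Organization}
Section 2 defines the training procedure and proves the oracle inequality. Section 3 treats the last iterate. Section 4 derives the rates for periodic mixtures, and Section 5 proves that they saturate. Section 6 discusses the scope of the results.

\section{Learning sparse features by joint training}

We observe $y^k=f(\theta^k)+z^k$ for $0\le k<n$. The pairs $(\theta^k,z^k)$ are i.i.d., $\theta^k$ is uniform on $[-1,1]$, and $\E[e^{tz^k}\mid\theta^k]\le e^{\kappa^2t^2/2}$ for all real $t$ and some $\kappa>0$. The target is any function with $\|f\|_W\le M$.

\subsection{The network and the training algorithm}

The network of \cite{jh} is
\[
F(\theta;w,c)=\sum_{i=-2m}^{2m}c_i\,\sigma(w_ix_i(\theta)),\qquad \sigma(t)=\mu t+(1-\mu)|t|.
\]
We allow any $\mu\in[1/2,1]$. The ReLU is $\mu=1/2$ and the identity is $\mu=1$. Put $\rho=(1-\mu)/\mu\in[0,1]$.

\begin{algorithm}[ht]
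\caption{Joint training}\label{alg}
\begin{algorithmic}
\State \textbf{Inputs:} the samples, a scale $\alpha>0$, a step size $\eta$ and a number of steps $T$.
\State \textbf{Initialize:} $w_i^0=\alpha$, and any fixed $c^0$ with $|c_i^0|\le\alpha/2$.
\For{$t=0,\dots,T-1$}
\State Let $\mathcal L_t=\frac12(y^t-F(\theta^t;w,c))^2$ for SGD, or $\mathcal L_t=\frac12\|y-F(\cdot\,;w,c)\|_n^2$ for GD.
\State $(w^{t+1},c^{t+1})=(w^t,c^t)-\eta\nabla\mathcal L_t(w^t,c^t)$.
\EndFor
\State \textbf{Outputs:} the iterates $F_t=F(\cdot\,;w^t,c^t)$ and their average $\bar F=\frac1T\sum_{t<T}F_t$.
\end{algorithmic}
\end{algorithm}

We will show that the $w_i$ remain positive. Then $F=\sum_i\beta_i\psi_i$, where $\beta_i=c_iw_i$ and $\psi_i=\sigma(x_i)$, so that $|\psi_i|\le1$. In particular, $\bar F$ is a network of the same size, with coefficients $\bar\beta=\frac1T\sum_{t<T}\beta^t$.

Let $h(d)=\frac{4}{\pi(d^2-1)}$ for even $d$ and $h(d)=0$ for odd $d$, so that $\sum_dh(d)=2/\pi$. We have the classical expansions
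\begin{equation}\label{eq:abs}
|\cos t|=\frac2\pi+\sum_{k\ge1}(-1)^{k+1}h(2k)\cos2kt,\qquad
|\sin t|=\frac2\pi-\sum_{k\ge1}h(2k)\cos2kt.
\end{equation}
For $1\le i\le2m$, define
\[
u_i=\mu(\beta_i-\beta_{-i}),\qquad v_i=(1-\mu)(\beta_i+\beta_{-i}),\qquad U_i=\mu(|\beta_i|+|\beta_{-i}|),
\]
and let all three vanish for $i>2m$. Also put $u_0=\beta_0$, $U_0=|\beta_0|$ and $W_j=U_{2j-1}+U_{2j}$. Then $F=u_0+\sum_{i\ge1}(u_ix_i+v_i|x_i|)$ and $|v_i|\le\rho U_i$. By \eqref{eq:abs},
\begin{equation}\label{eq:leak}
F[i]=u_i+H_i,\qquad\text{where}\qquad |H_0|\le\frac2\pi\sum_jW_j,\qquad |H_{2j-1}|+|H_{2j}|\le\rho\,(h*W)_j.
\end{equation}

\begin{rem}[Failure of restricted eigenvalue conditions]\label{rem:re}
For the ReLU, subtract from $\psi_1+\psi_{-1}=|x_1|$ its Fourier sum up to frequency $m$, written using $x_i=\psi_i-\psi_{-i}$. The resulting coefficient vector has $\ell_1$ mass $2$ on the two units that represent $\cos\pi\theta$, and less than $6/\pi<2$ elsewhere. The function it represents has norm $O(m^{-3/2})$. Thus the population restricted eigenvalue tends to zero with $m$, even for a single tone.
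\end{rem}

\subsection{Fourier feature learning}

Let $b_j=A_j(f)$. Define the \emph{harmonic kernel} $K$, the \emph{envelope} $B$ of the spectrum, and the ideal risk of the envelope at threshold $\lambda$:
\[
K=\sum_{k\ge0}\rho^kh^{*k},\qquad B=K*b,\qquad \cE_\lambda(f)=\lambda^2+\sum_{j\ge1}\min(\lambda^2,B_j^2).
\]
Here $h^{*0}$ is the indicator of $1$, and $\sum_dK(d)\le\pi/(\pi-2)<2.76$. The envelope vanishes outside the multiples of the frequencies of $f$. For the identity activation, $B=b$.

Fix $\delta\in(0,1)$ and put
\[
\ell=\log\frac{100mn}{\delta},\qquad L=\log\frac{\sqrt M}{\alpha},\qquad \lambda=\frac{L}{\eta T}.
\]
The number $\lambda$ is the threshold that the algorithm applies implicitly.

\begin{assumption}[Small initialization and early stopping]\label{as:par}
We have $L\ge C_0\ell$ and $\lambda\le M$. Moreover,
\begin{align*}
\text{for SGD:}&\quad T=n\quad\text{and}\quad\lambda\ge C_0\big(\kappa\sqrt{L/n}+ML^2/n\big);\\
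\text{for GD:}&\quad T\ge C_0n^2L^4\quad\text{and}\quad\lambda\ge C_0(\kappa+M)\sqrt{\ell/n}.
\end{align*}
\end{assumption}

\begin{assumption}[Bandwidth]\label{as:band}
We have $B_j\le\lambda$ for all $j>m$.
\end{assumption}

Assumption \ref{as:par} allows $\alpha$ to be polynomially small in $mn/\delta$, and it involves the data distribution only through the upper bounds $M$ and $\kappa$. Since $B$ is summable, Assumption \ref{as:band} holds for a given $\lambda$ whenever $m$ is large enough. Section 4 gives a polynomial bound on $m$.

\begin{thm}\label{thm:main}
Under Assumptions \ref{as:par} and \ref{as:band}, either version of Algorithm \ref{alg} satisfies the following with probability at least $1-\delta$.
\begin{enumerate}
\item[(i)] We have $|(f-\bar F)[0]|\le2\lambda$. There are $\varepsilon_j\ge0$ with $\sum_j\varepsilon_j\le\lambda/n$ such that
\[
A_j(f-\bar F)\le\min(9\lambda,B_j)+\varepsilon_j\qquad\text{for all }j\ge1.
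\]
In particular, $\|f-\bar F\|^2\lesssim\cE_\lambda(f)$.
\item[(ii)] If $j\le m$ and $B_j\le\lambda/100$, then $|c_i^t|<w_i^t\le\sqrt Me^{-L/50}$ for all $i\in I_j$ and all $t\le T$.
\end{enumerate}
\end{thm}

If one governing frequency in \eqref{eq:mixture} divides another, the two terms can be merged. The next statement assumes that this has been done.

\begin{cor}\label{cor:freq}
In Theorem \ref{thm:main}, let $f$ have the form \eqref{eq:mixture}, where no $a_l$ divides another and $A_1(G_l)\ge11\lambda$ for all $l$. On the event of the theorem, $a_1,\dots,a_s$ are exactly the minimal elements under divisibility of
\[
\hat J=\Big\{j\le m:\sum_{i\in I_j}|\bar\beta_i|\ge\lambda\Big\}.
\]
If $\|G_l\|_W\lesssim1$, $A_1(G_l)\gtrsim1$ and $L=C_0\ell$, the requirements on $\lambda$ for SGD can be met with $n$ of order $s\ell^2+\kappa^2\ell$.
\end{cor}

Dividing the labels by $M$, dividing the weights by $\sqrt M$ and multiplying $\eta$ by $M$ preserves the algorithm and the assumptions. In the proofs of Sections 2 and 3 we therefore take $M=1$. With $\zeta=e^{-L/25}$, Assumption \ref{as:par} gives
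\begin{equation}\label{eq:small}
\eta\le\frac1{C_0L},\qquad \frac{C_0}n\le\lambda\le1,\qquad \zeta\le(100mnL)^{-4}.
\end{equation}

\subsection{Analysis of the harmonics}

Put $p_i=w_i+c_i$ and $q_i=w_i-c_i$, so that $\beta_i=(p_i^2-q_i^2)/4$. Define the mass, the error and the accumulated error by
\[
S_t=\frac14\sum_i\big((p_i^t)^2+(q_i^t)^2\big),\qquad e_t=f-F_t,\qquad R_t=\eta\sum_{\tau<t}e_\tau.
\]
Then $\|F_t\|_\infty\le\|\beta^t\|_1\le S_t$ and $f-\bar F=\lambda R_T/L$. We call a time $t$ \emph{regular} if $S_t\le5L$ and, for all $i$, the numbers $p_i^t,q_i^t$ are positive and satisfy
\begin{equation}\label{eq:reg}
\big|\log p_i^t+L-\ip{R_t,\psi_i}\big|\le\frac L{200},\qquad
\big|\log q_i^t+L+\ip{R_t,\psi_i}\big|\le\frac L{200}.
\end{equation}
This subsection derives deterministic consequences of regularity. The first is that a unit can be active only when error has accumulated at its own frequency.

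\begin{lem}\label{lem:sign}
Suppose that $t$ is regular and that $|R_t[i]|\le4.04L$ for all $i>2m$. Then, omitting the index $t$,
\begin{equation}\label{eq:box}
\max_{|i|\le2m}|\ip{R,\psi_i}|\le1.01L,\qquad |R[0]|\le1.01L,\qquad \sup_{i\ge1}|R[i]|\le4.04L.
\end{equation}
Moreover, for $0\le i\le2m$:
\begin{enumerate}
\item[(a)] if $|R[i]|\le L/50$, then $p_{\pm i}^2\le\zeta$, $q_{\pm i}^2\le\zeta$ and $U_i\le\zeta$;
\item[(b)] if $|R[i]|>L/50$, then $\operatorname{sign}(R[i])\,u_i\ge U_i-\zeta$.
\end{enumerate}
\end{lem}

\begin{proof}
We have $p_i,q_i\le\sqrt{20L}\le e^{L/200}$, so \eqref{eq:reg} gives the first bound in \eqref{eq:box}. The other two follow from $\psi_0=1$, from $x_i=(\psi_i-\psi_{-i})/(2\mu)$ and from $R[i]=2\ip{R,x_i}$ for $i\geq1$.

Let $1\le i\le2m$. Then $\ip{R,\psi_{\pm i}}=\pm\mu R[i]/2+(1-\mu)\ip{R,|x_i|}$. By \eqref{eq:abs} and \eqref{eq:box},
\[
(1-\mu)\big|\ip{R,|x_i|}\big|\le\frac12\Big(\frac2\pi\cdot1.01L+\frac2\pi\cdot2.02L\Big)=\frac3\pi\cdot1.01L<0.965L.
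\]
If $R[i]\ge-L/50$, it follows that $\ip{R,\psi_i}\ge-0.975L$ and $\ip{R,\psi_{-i}}\le0.975L$. By \eqref{eq:reg}, both $q_i$ and $p_{-i}$ are then at most $e^{-L/50}=\sqrt\zeta$. Hence $\beta_i\ge-\zeta/4$ and $\beta_{-i}\le\zeta/4$, which gives $u_i\ge U_i-\zeta$. In the same way, $R[i]\le L/50$ implies $p_i,q_{-i}\le\sqrt\zeta$ and $-u_i\ge U_i-\zeta$. These two implications prove (a) and (b). For $i=0$ the same argument applies with $\ip{R,\psi_0}=R[0]$.
\end{proof}

Set $\varepsilon=4\zeta\,K*\mathbf 1_{\{1,\dots,m\}}$. By \eqref{eq:small}, $\sum_j\varepsilon_j\le12m\zeta\le\lambda/(100n)$.

\begin{lem}\label{lem:cascade}
Let $0\le t\le T$, and suppose that all times $\tau<t$ are regular. Then
\begin{equation}\label{eq:cascade}
A_j(R_t)+\eta\sum_{\tau<t}W_j^\tau\le\eta t\,(B_j+\varepsilon_j)\quad\text{for all }j\ge1,
\qquad\text{and}\qquad \sum_{\tau<t}S_\tau\le8t.
\end{equation}
If $t$ is also regular, the conclusions of Lemma \ref{lem:sign} hold at time $t$.
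\end{lem}

\begin{proof}
By Assumption \ref{as:band}, \eqref{eq:cascade} implies $A_j(R_t)\le2\eta T\lambda=2L$ for $j>m$, which gives the last assertion. We prove \eqref{eq:cascade} by induction on $t$. It is trivial for $t=0$, and for $t>0$ we may use Lemma \ref{lem:sign} at every $\tau<t$.

By \eqref{eq:leak}, $R_{\tau+1}[i]=R_\tau[i]+\eta(f[i]-u_i^\tau-H_i^\tau)$. We claim that
\begin{equation}\label{eq:step}
|R_{\tau+1}[i]|+\eta U_i^\tau\le|R_\tau[i]|+\eta\big(|f[i]|+|H_i^\tau|+2\zeta\mathbf 1_{i\le2m}\big).
\end{equation}
For $i>2m$ this is the triangle inequality. In case (a) it follows from $|u_i^\tau|\le U_i^\tau\le\zeta$. In case (b), we have $\eta|u_i^\tau|\le\eta S_\tau\le1<|R_\tau[i]|$, and so $|R_\tau[i]-\eta u_i^\tau|\le|R_\tau[i]|-\eta U_i^\tau+\eta\zeta$. This proves the claim.

Let $X_j=A_j(R_t)+\eta\sum_{\tau<t}W_j^\tau$. Summing \eqref{eq:step} over $\tau<t$ and $i\in\{2j-1,2j\}$, and using \eqref{eq:leak}, we obtain
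\[
X\le\eta t\,\big(b+4\zeta\mathbf 1_{\{1,\dots,m\}}\big)+\rho\,h*X.
\]
Since $h(1)=0$, the term $(h*X)_j$ involves only proper divisors of $j$. Repeated substitution therefore terminates, and it gives $X\le\eta t(B+\varepsilon)$.

It remains to bound the mass. We have $\|\beta\|_1\le U_0+2\sum_jW_j$. Using \eqref{eq:step} for $i=0$, the bound on $H_0$ and the estimate just proved,
\[
\frac1t\sum_{\tau<t}\|\beta^\tau\|_1\le|f[0]|+2\zeta+\Big(2+\frac2\pi\Big)\Big(2.76\sum_jb_j+12m\zeta\Big)\le7.5.
\]
Finally, \eqref{eq:reg} gives $p_iq_i\le\zeta$, so $S-\|\beta\|_1=\frac12\sum_i\min(p_i,q_i)^2\le(4m+1)\zeta\le1/2$ at regular times.
\end{proof}

\subsection{Analysis of the gradient noise}

\begin{lem}\label{lem:regular}
With probability at least $1-\delta$, all times $t\le T$ are regular.
\end{lem}

\begin{proof}
Let $\ip{\cdot,\cdot}_{(\tau)}$ and $\|\cdot\|_{(\tau)}$ denote the empirical inner product and norm on the samples used at step $\tau$. Put $r_\tau=y-F_\tau=e_\tau+z$. At a regular time all $w_i$ are positive, and the update is
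\begin{equation}\label{eq:mult}
p_i^{\tau+1}=p_i^\tau(1+\omega_i^\tau),\qquad q_i^{\tau+1}=q_i^\tau(1-\omega_i^\tau),\qquad \omega_i^\tau=\eta\ip{r_\tau,\psi_i}_{(\tau)}.
\end{equation}
Let $\Phi$ consist of $f$ and the $4m+1$ functions $\psi_i$. For $\varphi\in\Phi$, define
\[
\Delta_t(\varphi)=\eta\sum_{\tau<t}\ip{r_\tau,\varphi}_{(\tau)}-\ip{R_t,\varphi},\qquad V_t=\eta^2\sum_{\tau<t}\|r_\tau\|_{(\tau)}^2.
\]
Time $0$ is regular. We will find an event of probability at least $1-\delta$ on which, for every $1\le t\le T$, regularity of all $\tau<t$ implies
\begin{equation}\label{eq:goal}
\max_{i,\,\tau<t}|\omega_i^\tau|\le\frac12,\qquad S_t\le5L,\qquad \max_{\varphi\in\Phi}|\Delta_t(\varphi)|+V_t\le\frac L{400}.
\end{equation}
This suffices. Indeed, $\xi-\xi^2\le\log(1+\xi)\le\xi$ for $|\xi|\le1/2$. Hence \eqref{eq:mult} and \eqref{eq:goal} bound the left sides of \eqref{eq:reg} by $\log2+L/400\le L/200$, and $t$ is regular.

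Suppose then that all $\tau<t$ are regular. Squaring \eqref{eq:mult}, summing, and substituting $F_\tau=f-e_\tau$ gives
\[
S_t\le S_0+2\ip{R_t,f}+2\Delta_t(f)-2\eta\sum_{\tau<t}\ip{r_\tau,e_\tau}_{(\tau)}+\eta^2\sum_{\tau<t}\|r_\tau\|_{(\tau)}^2S_\tau.
\]
Here $S_0\le1$. By \eqref{eq:box} at time $t-1$ and $\|f\|_W\le1$, we have $\ip{R_t,f}\le2.02L+1$. Writing $Q=\eta\sum_{\tau<t}\|e_\tau\|_{(\tau)}^2$, we obtain
\begin{equation}\label{eq:mass}
S_t+2Q\le4.04L+3+2\Delta_t(f)-2\eta\sum_{\tau<t}\ip{z,e_\tau}_{(\tau)}+\eta^2\sum_{\tau<t}\|r_\tau\|_{(\tau)}^2S_\tau.
\end{equation}

\emph{The case of SGD.} In the sums below $\tau<t$, and functions outside inner products are evaluated at $\theta^\tau$. We claim that, with probability at least $1-\delta$, we have $\max_\tau|z^\tau|\le\kappa\sqrt{2\ell}$ and, for all $\varphi\in\Phi$ and all $t$ as above,
\begin{align}
\Big|\eta\sum z^\tau\varphi\Big|&\le\eta^2\kappa^2n/2+\ell,\label{eq:m1}\\
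\Big|\eta\sum\big(e_\tau\varphi-\ip{e_\tau,\varphi}\big)\Big|&\le\eta Q+\ell,\label{eq:m2}\\
-2\eta\sum z^\tau e_\tau&\le Q+2\eta\kappa^2\ell,\label{eq:m3}\\
\sum(z^\tau)^2(1+S_\tau)&\le2\kappa^2\sum(1+S_\tau)+24\kappa^2L\ell.\label{eq:m4}
\end{align}
Each one-sided bound comes from a nonnegative supermartingale that starts at $1$ and is stopped at the first irregular time. By Ville's inequality, such a process ever exceeds $e^\ell$ with probability at most $e^{-\ell}$. The one-step factors are as follows.
\begin{itemize}
\item For \eqref{eq:m1} and \eqref{eq:m3}, they are $\exp(\pm\eta z^\tau\varphi-\eta^2\kappa^2/2)$ and $\exp(-z^\tau e_\tau/\kappa^2-e_\tau^2/(2\kappa^2))$.
\item For \eqref{eq:m2}, the factor is $\exp(\xi-\xi^2-\E_\tau\xi)$, where $\xi=\pm\eta e_\tau\varphi$ and $\E_\tau$ conditions on the past. Here $|\xi|\le6\eta L\le1/2$, so $\E_\tau e^{\xi-\xi^2}\le1+\E_\tau\xi\le e^{\E_\tau\xi}$, as in \cite{cms}.
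\item For \eqref{eq:m4}, the factor is $\exp(\chi(z^\tau)^2/(4\kappa^2)-\chi/2)$ with $\chi=(1+S_\tau)/(6L)\le1$. We use $\E e^{z^2/(4\kappa^2)}\le\sqrt2$ and Jensen's inequality.
\end{itemize}
Including the bounds on $z^\tau$, there are $2n+4(4m+2)+2\le100mn$ events. This proves the claim.

Assumption \ref{as:par} gives $\eta^2\kappa^2n\le L/C_0^2$, $\eta\kappa^2\le1$ and $n\ge C_0L^2$. Hence $|\omega_i^\tau|\le6\eta L+\eta\kappa\sqrt{2\ell}\le1/2$. By Lemma \ref{lem:cascade}, the right side of \eqref{eq:m4} is at most $19\kappa^2n$. Therefore
\[
|\Delta_t(\varphi)|\le\frac L{C_0^2}+2\ell+\eta Q,\qquad
V_t\le2\eta Q+\frac{38L}{C_0^2},\qquad
\eta^2\sum r_\tau^2S_\tau\le10\eta LQ+\frac{38L}{C_0^2}.
\]
Insert these bounds and \eqref{eq:m3} into \eqref{eq:mass}, and use $\eta L\le1/C_0$. The result is
\[
S_t+Q/2\le4.04L+3+6\ell+40L/C_0^2\le5L.
\]
In particular $\eta Q\le1$, and \eqref{eq:goal} follows.

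\emph{The case of GD.} By Hoeffding's inequality and the sub-Gaussian bounds used above, with probability at least $1-\delta$ we have, for all $\varphi,\varphi'\in\Phi$,
\begin{equation}\label{eq:gram}
|\ip{\varphi,\varphi'}_n-\ip{\varphi,\varphi'}|\le\frac{2\lambda}{C_0},\qquad
|\ip{z,\varphi}_n|\le\frac{2\lambda}{C_0},\qquad \|z\|_n\le2\kappa.
\end{equation}
At regular times, $\|r_\tau\|_n\le1+5L+2\kappa\le Y:=L\lambda\sqrt n$. Thus $V_t\le T\eta^2Y^2=L^4n/T\le1/C_0$, which also gives $|\omega_i^\tau|\le1/2$. Expanding $e_\tau$ in the elements of $\Phi$ gives
\[
|\ip{r_\tau,\varphi}_n-\ip{e_\tau,\varphi}|\le\frac{2\lambda}{C_0}(2+S_\tau),\qquad
|\ip{z,e_\tau}_n|\le\frac{2\lambda}{C_0}(1+S_\tau).
\]
Since $\sum_{\tau<t}S_\tau\le8T$ and $\eta T\lambda=L$, we get $|\Delta_t(\varphi)|\le20L/C_0$. Then \eqref{eq:mass} gives $S_t\le4.04L+3+81L/C_0\le5L$. This proves \eqref{eq:goal}.
\end{proof}

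\begin{proof}[Proof of Theorem \ref{thm:main}]
We work on the event of Lemma \ref{lem:regular}, where Lemmas \ref{lem:sign} and \ref{lem:cascade} apply at all $t\le T$. They give
\begin{equation}\label{eq:Rt}
|R_t[0]|\le1.01L,\qquad A_j(R_t)\le\frac L\lambda\min(9\lambda,\,B_j+\varepsilon_j).
\end{equation}
Since $f-\bar F=\lambda R_T/L$, part (i) follows, with Parseval's identity for the last assertion. If $B_j\le\lambda/100$, then \eqref{eq:Rt} gives $A_j(R_t)\le L/50$ for all $t$. Part (ii) now follows from Lemma \ref{lem:sign}(a) and $w_i=(p_i+q_i)/2$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:freq}]
If $j\le m$ is not a multiple of any $a_l$, then $B_j=0$. Part (ii) gives $|\bar\beta_i|\le\zeta$ for $i\in I_j$, so $j\notin\hat J$. Now let $j=a_l$. Then $b_j=A_1(G_l)\ge11\lambda$, and $j\le m$ by Assumption \ref{as:band}. No proper divisor of $j$ is a multiple of a governing frequency. Hence \eqref{eq:leak} and part (i) give
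\[
\sum_{i\in I_j}|\bar\beta_i|\ge A_j(\bar F)-4\zeta\ge2\lambda-\lambda/n-4\zeta\ge\lambda.
\]
Thus $\hat J$ contains every $a_l$ and contains only their multiples. The sample size follows from Assumption \ref{as:par} with $M\lesssim s$ and $\lambda$ a small constant.
\end{proof}

\section{Generalization of the last iterate}

When $m\gg n$, GD repeatedly visits labels that the network could interpolate. The next theorem shows that it generalizes without averaging.

\begin{thm}\label{thm:last}
Under Assumptions \ref{as:par} and \ref{as:band}, GD satisfies $\|f-F_T\|^2\lesssim L^2\,\cE_\lambda(f)$ with probability at least $1-2\delta$.
\end{thm}

We first compare training losses. The following lemma is a discrete analogue of a classical estimate for convex gradient flows \cite{brezis}.

\begin{lem}\label{lem:loss}
On the event \eqref{eq:gram}, we have $\|y-F_T\|_n^2\le\|y-\bar F\|_n^2+\lambda^2$.
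\end{lem}

\begin{proof}
All times are regular on this event. By \eqref{eq:mult}, $\beta_i^{\tau+1}-\beta_i^\tau=\chi_i\omega_i^\tau$, where $\chi_i=\frac12((p_i^\tau)^2+(q_i^\tau)^2)+\omega_i^\tau\beta_i^\tau\ge0$ and $\sum_i\chi_i\le3S_\tau\le15L$. The Cauchy--Schwarz inequality gives
\[
\|r_{\tau+1}\|_n^2-\|r_\tau\|_n^2\le\Big(-\frac2\eta+15L\Big)\sum_i\chi_i(\omega_i^\tau)^2\le0,
\]
so the training loss does not increase.

Fix $t<T$, and let $(P^\tau,\omega^\tau)$ be either $((p_i^\tau)^2/4,\omega_i^\tau)$ or $((q_i^\tau)^2/4,-\omega_i^\tau)$. Since $P^{\tau+1}=P^\tau(1+\omega^\tau)^2$ and $\omega\le\log(1+\omega)+\omega^2$,
\[
2\sum_{\tau=t}^{T-1}\omega^\tau(P^\tau-P^t)\ge\Big(P^T-P^t-P^t\log\frac{P^T}{P^t}\Big)-\sum_{\tau=t}^{T-1}(\omega^\tau)^2(P^\tau+2P^t).
\]
The first bracket is nonnegative. Sum over $i$ and over both choices of $P$, and use $|\omega^\tau|\le\eta Y$ and $F_\tau-F_t=r_t-r_\tau$. This gives
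\[
\sum_{\tau=t}^{T-1}\|r_\tau\|_n^2\le\sum_{\tau=t}^{T-1}\ip{r_\tau,r_t}_n+8LT\eta Y^2.
\]
Now sum over $t<T$. By monotonicity, the left side is at least $\frac12T^2\|r_T\|_n^2$. The double sum on the right equals $\frac12\|\sum_\tau r_\tau\|_n^2+\frac12\sum_\tau\|r_\tau\|_n^2$. Hence
\[
\|r_T\|_n^2\le\|y-\bar F\|_n^2+Y^2/T+16L\eta Y^2.
\]
The last two terms add up to at most $\lambda^2$, because $T\ge C_0n^2L^4$ and $\lambda\ge1/n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:last}]
Let $I$ consist of $0$ and all indices in the sets $I_j$ with $j\le m$ and $B_j>\lambda/100$. This set is deterministic, and $N=|I|$ satisfies $N\lambda^2\lesssim\cE_\lambda(f)$. Let $\mathcal V$ be the span of $\{\psi_i:i\in I\}$. We need two standard covering estimates \cite{vershynin}.

First, condition on the inputs and take a $1/2$-net, of size at most $5^N$, of the empirical unit sphere of $\mathcal V$. With probability at least $1-e^{-\ell}$,
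\begin{equation}\label{eq:proj}
|\ip{z,g}_n|\lesssim\kappa\sqrt{(N+\ell)/n}\,\|g\|_n\lesssim\lambda\sqrt N\|g\|_n\qquad\text{for all }g\in\mathcal V.
\end{equation}
Second, the functions $g=f-\sum_{i\in I}\beta_i\psi_i$ with $\|\beta\|_1\le5L$ are bounded by $6L$. They have a $(5L/n)$-net of size at most $(3n)^N$ in the uniform norm. Apply Bernstein's inequality to $g^2$ on this net, and recall that $\ell/n\le\lambda^2$. With probability at least $1-2e^{-\ell}$, all these functions satisfy
\begin{equation}\label{eq:equiv}
\|g\|^2\lesssim\|g\|_n^2+L^2N\lambda^2,\qquad \|g\|_n^2\lesssim\|g\|^2+L^2N\lambda^2.
\end{equation}

By Theorem \ref{thm:main}(ii), the coefficients of $F_T$ and $\bar F$ outside $I$ have $\ell_1$ norm at most $4m\zeta\le\lambda$. Deleting them changes either function uniformly by at most $\lambda$. By \eqref{eq:gram}, it changes the inner product with $z$ by at most $\lambda^2$. Therefore
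\begin{align*}
\|f-F_T\|_n^2&\le\|f-\bar F\|_n^2+2\ip{z,F_T-\bar F}_n+\lambda^2\\
&\lesssim\|f-\bar F\|_n^2+\lambda\sqrt N\big(\|f-F_T\|_n+\|f-\bar F\|_n\big)+N\lambda^2,
\end{align*}
where the first line is Lemma \ref{lem:loss} and the second uses \eqref{eq:proj}. It follows that $\|f-F_T\|_n^2\lesssim\|f-\bar F\|_n^2+N\lambda^2$. Applying \eqref{eq:equiv} on both sides and then Theorem \ref{thm:main}(i) completes the proof.
\end{proof}

\section{Learning nonlinear periodic mixtures}

The sequence $h$ is $\gamma$-summable exactly when $\gamma>1/2$. We first show that the full cascade $K$ has the same summability. This is an instance of the spectral radius theory of $p$-normed algebras \cite{zelazko}, and we give a direct proof.

\begin{lem}\label{lem:K}
We have $\sum_dK(d)d^{1/5}\le50$, and $\sum_dK(d)^\gamma\lesssim_\gamma1$ for every $\gamma\in(1/2,1]$.
\end{lem}

\begin{proof}
Since $h(2k)\le\frac4{3\pi}k^{-2}$ and $\sum_kk^{-9/5}<2$, we have $\sum_dh(d)d^{1/5}<0.98$. This weighted sum is multiplicative under convolution, which gives the first claim.

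For nonnegative sequences, $\|a\|_\gamma^\gamma=\sum_da_d^\gamma$ is subadditive, and it is submultiplicative under convolution. Write $h=h_1+h_2$, where $h_1$ is the restriction of $h$ to $d\le D$ and $D$ is chosen so that $\|h_2\|_\gamma\le1/4$. Because multiplication is commutative, $h_1^{*k}$ is supported on at most $(k+1)^D$ integers. Each of its entries is at most $(2/\pi)^k$. The binomial theorem now gives
\[
\|h^{*k}\|_\gamma^\gamma\le(k+1)^D\sum_{i=0}^k\Big[\binom ki\Big(\frac2\pi\Big)^i\Big(\frac14\Big)^{k-i}\Big]^\gamma
\le(k+1)^{D+1}\Big(\frac2\pi+\frac14\Big)^{k\gamma}.
\]
The right side is summable in $k$.
\end{proof}

For $\nu>1/2$, let $\mathcal M(s,\nu,a)$ be the class of functions \eqref{eq:mixture} with $a_l\le a$ and
\[
G_l[0]^2+\sum_{k\ge1}k^{2\nu}A_k(G_l)^2\le1\qquad\text{for all }l.
\]
By the Cauchy--Schwarz inequality, we can take $M=s(1+\sum_kk^{-2\nu})^{1/2}$. If a link function $g$ is Lipschitz, then $g(\cos\pi\theta)$ and $g(\sin\pi\theta)$ satisfy this condition with $\nu=1$, up to a constant factor.

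\begin{thm}\label{thm:mixture}
Let $f\in\mathcal M(s,\nu,a)$, where $1/2<\nu<3/2$. For the identity activation, any $\nu>1/2$ is allowed. Suppose that Assumption \ref{as:par} holds and that $m\ge a(50s/\lambda)^5$; the choice $m\ge an^5$ always suffices. Then Assumption \ref{as:band} holds, and
\[
\cE_\lambda(f)\lesssim_\nu s\,\lambda^{4\nu/(2\nu+1)}.
\]
In particular, run SGD with $L=C_0\ell$ and the smallest admissible $\lambda$. If $n\ge L^3M^2/\kappa^2$, then with probability at least $1-\delta$,
\begin{equation}\label{eq:rate}
\|f-\bar F\|^2\lesssim_\nu s\Big(\frac{\kappa^2\ell}{n}\Big)^{2\nu/(2\nu+1)}.
\end{equation}
Conversely, let the noise be $\mathcal N(0,\kappa^2)$, let $n\ge\kappa^2$ and put $k_0=\lceil(n/\kappa^2)^{1/(2\nu+1)}\rceil$. If $(k_0,a]$ contains $s$ primes, then every estimator $\hat f$ satisfies
\[
\sup_{f\in\mathcal M(s,\nu,a)}\E\|f-\hat f\|^2\gtrsim_\nu s\,(\kappa^2/n)^{2\nu/(2\nu+1)}.
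\]
\end{thm}

\begin{proof}
The definition of the envelope gives
\begin{equation}\label{eq:B}
B_j\le\sum_{l=1}^s\ \sum_{d,k:\ dka_l=j}K(d)A_k(G_l).
\end{equation}
Since $A_k(G_l)\le k^{-1/5}$, Lemma \ref{lem:K} yields $B_j\le50s(a/j)^{1/5}$. This proves Assumption \ref{as:band}. Also, $\lambda\ge C_0M/n\ge50s/n$, so $m\ge an^5$ is enough.

Put $\gamma=2/(2\nu+1)$. For $0<\xi\le1$, split the sum below at $\lceil\xi^{-\gamma}\rceil$ and apply the Cauchy--Schwarz inequality to the tail. This gives
\[
\sum_k\min(\xi,A_k(G_l))\lesssim_\nu\xi^{1-\gamma}.
\]
The same bound holds for $\xi>1$, since the sum is at most $\|G_l\|_W$. Hence
\begin{align*}
\sum_j\min(\lambda^2,B_j^2)&\le\lambda\sum_{l,d,k}\min\big(\lambda,K(d)A_k(G_l)\big)\\
&\lesssim_\nu s\lambda^{2-\gamma}\sum_dK(d)^\gamma.
\end{align*}
The first inequality uses \eqref{eq:B} and the subadditivity of $\min(\lambda,\cdot)$, and the second uses $\xi=\lambda/K(d)$. If $\nu<3/2$, then $\gamma>1/2$ and Lemma \ref{lem:K} bounds the last sum. For the identity activation that sum is $1$. Moreover, $\lambda\le M$ implies $\lambda^2\lesssim_\nu s\lambda^{2-\gamma}$. This proves the bound on $\cE_\lambda(f)$. When $n\ge L^3M^2/\kappa^2$, the smallest admissible $\lambda$ is of order $\kappa\sqrt{L/n}$, so \eqref{eq:rate} follows from Theorem \ref{thm:main}.

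For the lower bound, let $a_1,\dots,a_s$ be distinct primes in $(k_0,a]$. Then the products $a_lk$ with $k\le k_0$ are distinct. Take $G_l=k_0^{-\nu-1/2}\sum_{k\le k_0}\pm\cos\pi k\theta$, with $sk_0$ free signs. Changing one sign changes the law of the data by a Kullback--Leibler divergence of $nk_0^{-2\nu-1}/\kappa^2\le1$. By Assouad's lemma \cite[Theorem 2.12]{tsybakov}, every estimator then gets a constant fraction of the signs wrong in expectation, for some choice of signs. Its risk is therefore $\gtrsim sk_0\cdot k_0^{-2\nu-1}$.
\end{proof}

\begin{rem}[Comparison with the kernel regime]
An estimator that is linear in the labels takes values in a space of dimension at most $n$ that does not depend on them. By Bessel's inequality, its risk is at least $\frac12(1-n/a)$ for some tone $\cos\pi j\theta$ with $j\le a$. This standard argument applies to kernel regression with any fixed kernel, and it forces $n\gtrsim a$. With $m=an^5$, the bound \eqref{eq:rate} depends on $a$ only through $\log a$.
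\end{rem}

\section{Saturation of the ReLU activation}

As $\nu$ increases to $3/2$, the exponent in \eqref{eq:rate} increases to $3/4$. We now show that additional smoothness does not improve it. Let
\[
f_*(\theta)=\tfrac13\big(\cos\pi\theta+\sin\pi\theta+\cos2\pi\theta\big),\qquad M=1.
\]

\begin{thm}\label{thm:sat}
Let $\sigma$ be the ReLU and $f=f_*$. Suppose that Assumption \ref{as:par} holds, that $m\ge(50/\lambda)^5$, and that $\lambda$ is below a small universal constant. Then, with probability at least $1-\delta$, for every $\gamma\in(1/2,1]$,
\[
\lambda^{3/2}\lesssim\min_{F\in\{F_0,\dots,F_T,\bar F\}}\|f_*-F\|^2\le\|f_*-\bar F\|^2\lesssim_\gamma\lambda^{2-\gamma}.
\]
In particular, every iterate has squared error $\gtrsim(\kappa^2\ell/n)^{3/4}$. With the identity activation and the same parameters, $\|f_*-\bar F\|^2\lesssim\lambda^2$ with probability at least $1-\delta$.
\end{thm}

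\begin{proof}
Assumption \ref{as:band} holds as in the proof of Theorem \ref{thm:mixture}. The upper bounds follow from Theorem \ref{thm:main}, because $\cE_\lambda(f_*)\le\lambda^2+2\lambda^{2-\gamma}\sum_dK(d)^\gamma$ for the ReLU and $\cE_\lambda(f_*)\le3\lambda^2$ for the identity.

For the lower bound, we work on the event of Lemma \ref{lem:regular}. Let $F$ be an iterate or the average, with coefficients $\beta$. We may assume that $\|f_*-F\|\le\lambda^{3/4}$, since otherwise there is nothing to prove.

\emph{Step 1: the network uses little $\ell_1$ mass.} Subtracting the two series in \eqref{eq:abs} at $t=0$ gives $\sum_{k\text{ odd}}h(2k)=1/2$. The same series give
\[
3f_*=2(\psi_1-\psi_{-2})+(1-2h(2))\cos2\pi\theta-2\sum_{k\ge3\text{ odd}}h(2k)\cos2\pi k\theta.
\]
Hence, by \eqref{eq:box}, for all $t\le T$,
\[
\ip{R_t,f_*}\le\frac13\Big(4\cdot1.01+2\Big(1-\frac8{3\pi}\Big)\cdot2.02\Big)L\le1.551L.
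\]
If $\beta_i^t\ge\zeta/4$, then $p_i^t\ge e^{-L/50}$, and \eqref{eq:reg} gives $\ip{R_t,\psi_i}\ge0.975L$. The case $\beta_i^t\le-\zeta/4$ is symmetric. The remaining units have total mass at most $2m\zeta$. Therefore
\begin{equation}\label{eq:l1}
0.975L\|\beta^t\|_1\le\ip{R_t,F_t}+1\le1.551L-\ip{R_t,e_t}+1.
\end{equation}
By \eqref{eq:Rt} and $\sum_jB_j\le3$, we have $\|R_t\|\lesssim L\lambda^{-1/2}$. If $F=F_t$, it follows that $|\ip{R_t,e_t}|\lesssim L\lambda^{1/4}$, so $\ip{R_t,e_t}\ge-L/20$ for small $\lambda$. If $F=\bar F$, we average \eqref{eq:l1} over $t<T$ and use
\[
\frac1T\sum_{t<T}\ip{R_t,e_t}=\frac{\|R_T\|^2-\eta^2\sum_{t<T}\|e_t\|^2}{2\eta T}\ge-18\eta L^2\ge-\frac L{20}.
\]
In both cases, $\|\beta\|_1\le1.65$.

\emph{Step 2: the network must distort frequency $1$.} By \eqref{eq:abs},
\[
F[1]+F[2]+F[3]=u_1+u_2+u_3+h(2)(v_1-v_2).
\]
The left side is at least $1-\sqrt6\,\lambda^{3/4}\ge0.95$, whereas $u_1+u_2+u_3\le\|\beta\|_1/2\le0.825$. Since $h(2)<1/2$, we conclude that $v_1-v_2\ge1/4$.

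\emph{Step 3: the high harmonics are left uncorrected.} Let $k\ge3$ be odd. By \eqref{eq:abs}, the coefficient of $\cos2\pi k\theta$ in $F$ is
\[
F[4k-1]=u_{4k-1}+\sum_{j\mid k}h(2k/j)\,(v_{2j-1}-v_{2j}).
\]
The kernel $K$ vanishes at odd integers above $1$, and $K(2k)=h(2k)$. Thus $B_j=0$ for odd $j\ge3$, and $B_{2k}=\frac23h(2k)\le k^{-2}$. Suppose that $10\lambda^{-1/2}\le k\le20\lambda^{-1/2}$. Then Theorem \ref{thm:main}(ii) applies to the frequency $2k$ and to all odd frequencies above $1$. Their coefficients $u_i,v_i$ are at most $\zeta$ in absolute value, and so
\[
F[4k-1]\ge\frac{h(2k)}4-3\zeta\ge\frac\lambda{1600\pi}-3\zeta\gtrsim\lambda.
\]
The corresponding coefficient of $f_*$ is zero. There are $\gtrsim\lambda^{-1/2}$ such $k$, so Parseval's identity gives $\|f_*-F\|^2\gtrsim\lambda^{3/2}$.
\end{proof}

\section{Discussions and Conclusions}

Joint training of a Fourier diagonal network acts like thresholding at the level $\lambda=\log(\sqrt M/\alpha)/(\eta T)$. The ReLU changes the resulting bound only by replacing the spectrum with its harmonic envelope. For Lipschitz link functions this costs a constant factor, and the network is minimax optimal up to a logarithm. For smoother targets the network can prefer a representation with smaller $\ell_1$ mass that contains a kink, and the rate stops at $n^{-3/4}$. Using the identity activation in the diagonal layer removes this limit.

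The results have several limitations. The initial diagonal weights are small and positive, unlike the Glorot initialization in the experiments of \cite{jh}. The constant $C_0$ is large, because the margin $1-3/\pi$ is small. For GD the threshold scales with $\kappa+M$, so its dependence on $s$ is weaker than that of SGD. The saturation theorem concerns the step sizes and training times of Assumption \ref{as:par}, and it makes no claim about longer training. Finally, we do not treat dense nonlinear layers after the diagonal layer. Whether such layers remove the saturation remains open.

\end{document}
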